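# An Approximation Scheme for Bipartite Matching with Pair-Dependent Bounds and No Large Induced Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In bipartite matching with pair-dependent bounds (PD-matching), job $j$ may be assigned to machine $i$ only if $i$ receives at most $b(j,i)$ jobs. Maximizing the number of matched jobs is APX-hard, and it remains NP-hard when the matrix $b$ is monotonous. The best published approximation ratio is $1-1/e$ in both cases.

We show that excluding a single pattern removes the hardness of approximation. The *diagonal number* of an instance is the largest size of an induced matching in any of the threshold graphs $\{(j,i): b(j,i)\ge k\}$. For every fixed bound on this number we give a deterministic polynomial-time approximation scheme (PTAS), which allows arbitrary tolerances and arbitrary nonnegative job weights. For unit weights, the degree of the polynomial depends on neither the bound nor the accuracy. The scheme covers monotonous instances, instances in which only the jobs or only the machines are ordered, and all of these after each job excludes a constant number of arbitrary machines.

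The scheme yields an approximability dichotomy for instances whose threshold graphs are unions of $d\ge4$ graphs from a hereditary class, for fixed $d$. We also prove that exact optimization is NP-hard for monotonous instances whose tolerances come from a fixed set of ten integers.

## 1 Introduction

A machine that shares its time among several jobs slows all of them down. How much sharing a job can accept depends on the job and on the machine. Rosner and Tamir [RT25] modeled this by a matrix of *tolerances*: job $j$ accepts machine $i$ as long as the load on $i$ is at most $b(j,i)$. The goal is to serve as many jobs as possible. Once the loads are fixed this is a flow problem, so the difficulty lies in choosing the loads.

Tolerance matrices in applications have structure. In a data center, some servers are stronger than others and some jobs are more demanding than others. Rosner and Tamir proved that the problem is NP-hard even when both sides are totally ordered in this way. They asked for approximation ratios better than $1-1/e$, in general or on restricted classes, and for extensions of their results to weighted instances.

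A total order is a fragile assumption. It can fail when there are two hardware families, or when each job is incompatible with a single server. We use a much weaker assumption. Consider $t$ job-machine pairs such that, at some load $k$, each of the $t$ jobs accepts its own machine and none of the other $t-1$ machines. We assume only that such collections have bounded size. We prove that this suffices for an approximation scheme, even when the jobs have arbitrary weights.

## 2 Problem Statement and Preliminaries

An instance $I$ consists of a set $U$ of $n$ jobs, a set $V$ of $m$ machines, integer tolerances $b(j,i)\ge0$, and rational job weights $w_j\ge0$. A *PD-matching* assigns some of the jobs to one machine each, so that a machine $i$ holding job $j$ holds at most $b(j,i)$ jobs. Its weight is the total weight of the assigned jobs, and $\mathrm{OPT}$ denotes the maximum weight. An instance is *monotonous* if its jobs and machines can be ordered so that all rows and columns of $b$ are non-decreasing.

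For an integer $k\ge1$, the *threshold graph* $G_k$ joins $j$ and $i$ if $b(j,i)\ge k$. Let $N_k(i)$ be the neighborhood of machine $i$ in $G_k$, and let $N_k(A)=\bigcup_{i\in A}N_k(i)$. A matching is *induced* if the graph has no other edges between its endpoints.

**Definition 1.** The *diagonal number* $t(I)$ is the largest number of edges in an induced matching of any threshold graph of $I$.

For $t\ge2$, we have $t(I)\ge t$ exactly when some $t\times t$ submatrix of $b$ can be permuted so that every diagonal entry exceeds every off-diagonal entry.

A *measure* on $U$ is a function $\mu(X)=\sum_{j\in X}\mu_j$ with rational $\mu_j\ge0$. Logarithms are to base 2.

### 2.1 Our Results

In Section 3 we show that many natural classes have a bounded diagonal number. These include monotonous instances and instances with a constant number of machines or job types, all studied in [RT25]. They also include instances with a constant number of rankings on either side, and sparse perturbations of such instances.

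Section 4 contains the main result (Theorem 6). For all fixed $t$ and $\varepsilon$, a PD-matching of weight at least $(1-\varepsilon)\mathrm{OPT}$ can be computed in polynomial time whenever $t(I)\le t$. For unit weights the running time is $f(t,\varepsilon)\cdot\mathrm{poly}(|I|)$. Monotonous instances are NP-hard with an integer objective of at most $n$, so a fully polynomial scheme for them would imply P = NP. This settles their approximability, with and without job weights.

In Section 5 we show that induced matchings mark the exact boundary for a natural family of classes (Theorem 9). Fix a hereditary class of bipartite graphs and an integer $d\ge4$. Consider the instances whose threshold graphs are unions of $d$ members of the class. Assuming P $\ne$ NP, they admit a PTAS if and only if the class has bounded induced matchings. We also observe that job weights cannot be replaced by arbitrary edge weights.

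In Section 6 we prove that monotonous instances are NP-hard already for one fixed set of ten tolerance values (Theorem 11). The reduction in [RT25] uses an unbounded number of values, and that paper gives a polynomial algorithm for three values.

We do not improve the approximation ratio for unrestricted instances.

### 2.2 Related Work

PD-matching was defined in [RT25]. Its feasible solutions coincide with the individually rational assignments in the group activity selection problem with decreasing preferences, studied by Darmann et al. [DEK+12]. As noted in [RT25], the algorithm of Fleischer et al. [FGMS11] for separable assignment problems gives a $(1-1/e)$-approximation, also with weights.

Approximation schemes are known for several structured assignment problems, such as multiple knapsack [CK05] and resource allocation with ordered assignment restrictions [KKRS16]. One special case of our theorem follows from standard tools. With unit weights and totally ordered jobs, linear grouping [FL81] leaves a constant number of job types, and the algorithm of [RT25] for that case applies. This argument needs an order on the jobs, which our instances need not have.

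The fact that small induced matchings give small representatives for unions of neighborhoods (Claim 3) appears in the work of Belmonte and Vatshelle [BV13]. We combine it with Haussler's packing theorem [Hau95] for set systems of bounded VC-dimension. Badanidiyuru, Kleinberg and Lee [BKL12] used bounded VC-dimension to obtain a parameterized approximation scheme for maximum coverage. It does not suffice for PD-matching, since the APX-hard instances of [RT25] have bounded degree.

Our enumeration of logarithmically many quantities in polynomial time follows an idea of Chekuri and Khanna [CK05]. Rounding a linear program through an integral flow is in the spirit of Shmoys and Tardos [ST93].

## 3 Instances with a Bounded Diagonal Number

Call a set of machines *aligned* if their columns are totally ordered by entrywise dominance, or if one order of the jobs makes all their columns non-decreasing. Aligned sets of jobs are defined symmetrically.

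**Observation 2.**

1. If the machines, or the jobs, can be partitioned into $d$ aligned sets, then $t(I)\le d$. In particular, monotonous instances have $t(I)\le1$.
2. The entrywise maximum of two matrices with diagonal numbers $t_1,t_2$ has diagonal number at most $t_1+t_2$.
3. Decreasing at most $r$ tolerances of each job multiplies the diagonal number by at most $2r+1$.

*Proof.* (1) Two edges $(j,i),(j',i')$ of an induced matching satisfy
$$\min\{b(j,i),b(j',i')\}>\max\{b(j,i'),b(j',i)\}.$$
Hence neither $\{i,i'\}$ nor $\{j,j'\}$ is aligned.

(2) Each new threshold graph is the union of two old ones. An induced matching of a union splits into induced matchings of the two graphs.

(3) Take an induced matching with $s$ edges in a new threshold graph. Say that $(j,i)$ and $(j',i')$ conflict if $b(j,i')$ or $b(j',i)$ was decreased. There are at most $rs$ conflicts, so by Turán's theorem at least $s/(2r+1)$ of the edges are pairwise conflict-free. They form an induced matching in the old threshold graph. ∎

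In the rest of this section and in Section 4, $t\ge1$ is an upper bound on $t(I)$.

**Claim 3.** Let $A\subseteq V$, and let $A'\subseteq A$ be inclusion-minimal with $N_k(A')=N_k(A)$. Then $|A'|\le t$. The same holds with jobs and machines exchanged. Consequently, for every measure $\mu$ and every $C\subseteq U$,
$$\mu(N_k(A)\setminus C)\le t\cdot\max_{i\in A}\mu(N_k(i)\setminus C),\tag{1}$$
where an empty maximum is $0$.

*Proof.* By minimality, each $i\in A'$ has a neighbor that is adjacent to no other machine of $A'$. These pairs form an induced matching. ∎

The next claim shows that few jobs suffice to describe all neighborhoods up to a given size.

**Claim 4.** Given $k$, a set $X\subseteq U$ and an integer $R\ge1$, one can compute in polynomial time a set $Y\subseteq X$ with $|Y|\le tR$ such that every machine $i$ satisfies
$$N_k(i)\cap X\subseteq Y\qquad\text{or}\qquad |N_k(i)\cap Y|\ge R.$$

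*Proof.* Start with $Y=\emptyset$ and perform $R$ rounds. In each round, add to $Y$ an inclusion-minimal subset of $X\setminus Y$ that has the same neighborhood in $G_k$ as $X\setminus Y$. By Claim 3, a round adds at most $t$ jobs. A machine that still has a neighbor in $X\setminus Y$ at the end has gained a neighbor in $Y$ in every round. ∎

We use the following theorem of Haussler [Hau95]. Let $0<\delta\le1$. If a family of sets has VC-dimension at most $t$, and all pairwise symmetric differences have probability greater than $\delta$ under some distribution, then the family has at most $e(t+1)(2e/\delta)^t$ members.

**Claim 5.** Let $\mu$ be a measure with $\mu(N_k(A))\le\lambda$, and let $0<\delta\le1$. One can partition $A$ in polynomial time into at most $(60/\delta)^t$ classes, so that any two machines $i,i'$ in a class satisfy $\mu(N_k(i)\triangle N_k(i'))\le\delta\lambda$.

*Proof.* If $\mu(N_k(A))=0$, one class suffices. Otherwise, use $\mu(N_k(i)\triangle N_k(i'))$ as a distance. Greedily choose a maximal set of centers at pairwise distance greater than $\delta\lambda/2$, and assign each machine to a nearest center. Every class then has diameter at most $\delta\lambda$.

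The neighborhoods have VC-dimension at most $t$, since the singleton traces on a shattered set give an induced matching. Normalize $\mu$ to a distribution on $N_k(A)$. The distances between centers now exceed $\delta/2$, so their number is at most $e(t+1)(4e/\delta)^t\le(8e^2/\delta)^t\le(60/\delta)^t$. ∎

## 4 An Approximation Scheme

**Theorem 6.** For every fixed $t\ge1$ and $\varepsilon>0$, there is a deterministic polynomial-time algorithm that, given a job-weighted instance with $t(I)\le t$, computes a PD-matching of weight at least $(1-\varepsilon)\mathrm{OPT}$. For unit weights, the running time is $f(t,\varepsilon)\cdot|I|^{O(1)}$, where the exponent is an absolute constant.

For each possible load, we group the machines into classes with similar neighborhoods. A linear program decides how many machines of each class receive that load. By (1), the error caused by treating the members of a class as interchangeable does not grow with the number of classes.

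Weights create the main difficulty. There can be logarithmically many relevant loads, so we can afford only a constant number of guessed bits per load on average. At the same time, one machine can matter to jobs at many different weight scales.

We assume that $1/\varepsilon\ge16$ is a power of two and prove the ratio $1-10\varepsilon$. Rescaling $\varepsilon$ gives the theorem.

### 4.1 Levels, Plans and Layers

Call a positive integer *round* if it equals $a2^p$ for integers $1\le a<2/\varepsilon$ and $p\ge0$. For an integer $d\ge1$, let $[d]$ be the largest round number not exceeding $d$, and let $[0]=0$. Then $[d]\ge(1-\varepsilon)d$, and $d<2[d]$ for $d\ge1$. A half-open interval whose endpoints have ratio 2 contains at most $1/\varepsilon$ round numbers.

Delete the jobs whose tolerances are all zero. Now $\mathrm{OPT}\ge\max_jw_j$, and we may assume that this maximum is positive. Scale the weights so that it equals $n/\varepsilon$, and replace each $w_j$ by $[\lfloor w_j\rfloor]$. No weight increases, and the optimum retains at least a $(1-\varepsilon)^2$ fraction of its value. There remain $O(\varepsilon^{-1}\log(n/\varepsilon))$ distinct weights. From now on, $w$ and $\mathrm{OPT}$ refer to the rounded weights.

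The *levels* are the round numbers not exceeding $n$. Their set $K$ has size $O(\varepsilon^{-1}\log(2n))$. A *plan* is a family $S=(S_k)_{k\in K}$ of disjoint sets of machines. An assignment *follows* $S$ if each $i\in S_k$ receives at most $k$ jobs, all from $N_k(i)$, and the other machines receive none. Every such assignment is a PD-matching.

Let $\rho_S(X)$ be the largest number of jobs of $X$ in an assignment that follows $S$. By König's theorem,
$$\rho_S(X)=\min_{A_k\subseteq S_k\ (k\in K)}\Big\{\Big|X\cap\bigcup_kN_k(A_k)\Big|+\sum_kk\,|S_k\setminus A_k|\Big\}.\tag{2}$$

Let $W(S)$ be the maximum weight of an assignment that follows $S$. Such an assignment can be found by weighted bipartite matching. The function $\rho_S$ is the rank function of a transversal matroid, so the greedy algorithm gives
$$W(S)=\int_0^\infty\rho_S(U_\theta)\,d\theta,\qquad\text{where }U_\theta=\{j:w_j\ge\theta\}.$$

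Fix an optimal PD-matching, and define a plan $S^*$ by placing each machine of load $d\ge1$ in $S^*_{[d]}$. Keeping the $[d]$ heaviest jobs of each such machine shows that $W(S^*)\ge(1-\varepsilon)\mathrm{OPT}$.

The *profile* is the non-increasing step function $\theta\mapsto[\rho_{S^*}(U_\theta)]$, for $\theta>0$. It is determined by a monotone sequence over $K\cup\{0\}$ with one term for each distinct weight. Thus there are $2^{O(\varepsilon^{-1}\log(n/\varepsilon))}$ possible profiles, and the algorithm tries all the nonzero ones.

A *layer* is a positive value $R$ taken by the profile. It is taken on an interval $(\theta_R-\alpha_R,\theta_R]$. Define
$$J_R=U_{\theta_R},\qquad \Lambda=\sum_R\alpha_RR.$$
Since $J_R\subseteq U_\theta$ throughout this interval, every plan $S$ satisfies
$$W(S)\ge\sum_R\alpha_R\,\rho_S(J_R).\tag{3}$$
For the correct profile we also have
$$R\le\rho_{S^*}(J_R)<2R\ \text{ for every layer }R,\qquad \Lambda\ge(1-\varepsilon)^2\mathrm{OPT}.\tag{4}$$
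Our task is therefore to find one plan under which about $R$ jobs of $J_R$ can be matched, on average over the layers.

A level $k$ is *large* for layer $R$ if $k\ge2R$. If $k<2R$, the *gap* $\gamma(k,R)$ is the integer $\gamma\ge1$ for which
$$2R\cdot2^{-\gamma}\le k<4R\cdot2^{-\gamma}.$$
For every $\gamma$, a layer has gap $\gamma$ with at most $1/\varepsilon$ levels, and a level has gap $\gamma$ with at most $1/\varepsilon$ layers. Whenever $k<2R$, let $Y_{k,R}$ be the set given by Claim 4 for $X=J_R$.

### 4.2 Classes of Machines

Let
$$P(\gamma)=\big(480\,t^2\gamma^3/\varepsilon^3\big)^{t(3+\log\gamma)}.$$
This function is subexponential in $\gamma$. We can therefore fix an integer $\gamma_0\ge1$, depending only on $t$ and $\varepsilon$, such that
$$4\sum_{\gamma>\gamma_0}2^{-\gamma}P(\gamma)\le\varepsilon^2.\tag{5}$$

Let $\eta=\Lambda/|K|$. The algorithm guesses positive integers $(g_k)_{k\in K}$ with $\sum_kg_k\le3|K|$. It then processes the levels in decreasing order. Level $k$ produces a set $Z_k$ of jobs, and we write $Z_{>k}=\bigcup_{k'>k}Z_{k'}$. Processing level $k$ takes three steps.

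**Step 1: layers for which $k$ is large.** Define
$$\mu_k(X)=\sum_{R:\,2R\le k}\alpha_R\,\big|(X\cap J_R)\setminus Z_{>k}\big|,\qquad V_k=\{i\in V:\mu_k(N_k(i))\le g_k\eta\}.$$
Only machines of $V_k$ may be given level $k$. By (1), $\mu_k(N_k(V_k))\le tg_k\eta$. Apply Claim 5 to $V_k$ with $\lambda=tg_k\eta$ and $\delta=\varepsilon/t^2$. Two machines in a resulting class satisfy
$$\mu_k(N_k(i)\triangle N_k(i'))\le\varepsilon g_k\eta/t.\tag{6}$$

**Step 2: the other layers.** For an integer $h\ge0$, define
$$\nu_{k,h}(X)=\sum_{R:\ k<2R,\ \gamma(k,R)\le2^h}\frac{|X\cap Y_{k,R}|}{R}.$$
The sum has at most $2^h/\varepsilon$ terms, so $\nu_{k,h}(U)\le t2^h/\varepsilon$. Apply Claim 5 to $V_k$ with $\lambda=t2^h/\varepsilon$ and $\delta=\varepsilon^3/(t^28^h)$. The resulting classes have $\nu_{k,h}$-diameter at most $\varepsilon^2/(t4^h)$.

For $\gamma\ge1$, let $\mathcal P_{k,\gamma}$ be the common refinement of the partition from Step 1 and the partitions for $h=0,\dots,\lceil\log\gamma\rceil$. These are at most $3+\log\gamma$ partitions, each with at most $(480t^2\gamma^3/\varepsilon^3)^t$ classes. Hence $|\mathcal P_{k,\gamma}|\le P(\gamma)$. Also, $\mathcal P_{k,\gamma+1}$ refines $\mathcal P_{k,\gamma}$.

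If $\gamma(k,R)=\gamma$, then two machines in a class of $\mathcal P_{k,\gamma}$ satisfy
$$\big|(N_k(i)\triangle N_k(i'))\cap Y_{k,R}\big|\le\frac{\varepsilon^2R}{t\gamma^2}.\tag{7}$$
We need these partitions only for $\gamma_0\le\gamma\le\max\{\gamma_0,\lceil\log 2n\rceil\}$. The classes of $\mathcal P_{k,\gamma_0}$ are the *top classes* of level $k$.

**Step 3: counts.** For each top class $Q$, guess a count $q_{k,Q}\in\{0,\dots,2^{\gamma_0}\}$. Let $L_k$ be the union of the top classes with a positive count, and let $Z_k=N_k(L_k)$.

### 4.3 The Algorithm

For a given guess, the linear program has a variable $x_{ik}\ge0$ for each $k\in K$ and $i\in V_k$. It also has a variable $z^R_{ikj}\ge0$ for each such pair, each layer $R$, and each $j\in N_k(i)\cap J_R$. Write $x_k(Q)=\sum_{i\in Q}x_{ik}$. The constraints are
$$
\begin{aligned}
&\textstyle\sum_kx_{ik}\le1&&\text{for every machine }i,\\
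&x_k(Q)=q_{k,Q}&&\text{for every top class with }q_{k,Q}<2^{\gamma_0},\\
&x_k(Q)\ge2^{\gamma_0}&&\text{for every top class with }q_{k,Q}=2^{\gamma_0},\\
&\textstyle\sum_jz^R_{ikj}\le k\,x_{ik}&&\text{for all }R,k\text{ and }i\in V_k,\\
&\textstyle\sum_{i,k}z^R_{ikj}\le1&&\text{for all }R\text{ and }j\in J_R,\\
&\textstyle\sum_{i,k,j}z^R_{ikj}\ge R&&\text{for all }R.
\end{aligned}\tag{LP}
$$
The layers share the variables $x$ but have separate fractional matchings. By (3), these matchings need not be consistent with one another.

**Algorithm 1.** An approximation scheme for instances with $t(I)\le t$.

1. Round the weights.
2. For every profile, every sequence $(g_k)$, and every choice of counts in the construction of Section 4.2:
   - (a) Solve (LP). If it is infeasible, continue to the next guess.
   - (b) Find a plan $S$ with $S_k\subseteq V_k$ such that $|S_k\cap Q|\ge\lfloor x_k(Q)\rfloor$ for every $k$ and every class $Q$ of the computed partitions $\mathcal P_{k,\gamma}$.
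   - (c) Compute a maximum-weight assignment that follows $S$.
3. Return the best assignment found.

Step 2(b) is a flow computation. For each level, the nested partitions form a forest whose roots are the top classes. Join a source to every machine by an arc of capacity one. For each $k$ with $i\in V_k$, join machine $i$ to its leaf class in the forest of level $k$. Join every class $Q$ to its parent, or to the sink if it is a root, by an arc with lower bound $\lfloor x_k(Q)\rfloor$. The vector $x$ defines a feasible flow. All bounds are integers, so an integral feasible flow exists and can be found in polynomial time. It is the required plan.

### 4.4 Analysis

**Claim 7.** For the correct profile, (LP) is feasible for some choice of $(g_k)$ and of the counts.

*Proof.* In decreasing order of $k$, choose
$$g_k=1+\big\lfloor\mu_k(N_k(S^*_k))/\eta\big\rfloor,\qquad q_{k,Q}=\min\{|S^*_k\cap Q|,\,2^{\gamma_0}\}.$$
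Then $S^*_k\subseteq L_k\subseteq V_k$, and so $N_k(S^*_k)\subseteq Z_k$.

We verify that $\sum_kg_k\le3|K|$. For every layer $R$,
$$\Big|J_R\cap\bigcup_{k\ge2R}N_k(S^*_k)\Big|<2R.$$
Otherwise we could take $2R$ of these jobs and assign each to an adjacent machine of level at least $2R$. No capacity would be exceeded, contradicting (4).

The sets $N_k(S^*_k)\setminus Z_{>k}$ are pairwise disjoint. Therefore
$$\sum_k\mu_k(N_k(S^*_k))\le\sum_R\alpha_R\cdot2R=2\Lambda,$$
and $\sum_kg_k\le|K|+2\Lambda/\eta=3|K|$.

Let $x$ be the indicator vector of $S^*$. For each layer, let $z^R$ describe an assignment of $R$ jobs of $J_R$ that follows $S^*$, which exists by (4). This satisfies (LP). ∎

**Claim 8.** Whenever (LP) is feasible, the plan $S$ found in Step 2(b) satisfies $W(S)\ge(1-6\varepsilon)\Lambda$.

*Proof.* We first bound the loss on large levels, summed over all layers. Let
$$E_R=\Big(J_R\cap\bigcup_{k\ge2R}Z_k\Big)\setminus\bigcup_{k\ge2R}N_k(S_k).$$
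Every top class contained in $L_k$ has a member in $S_k$. By (6), each $i\in L_k$ therefore has $\mu_k(N_k(i)\setminus N_k(S_k))\le\varepsilon g_k\eta/t$. By (1),
$$\mu_k(Z_k\setminus N_k(S_k))\le\varepsilon g_k\eta.$$
For $j\in E_R$, let $k$ be the largest level with $j\in Z_k$. Then $k\ge2R$, $j\notin Z_{>k}$ and $j\notin N_k(S_k)$. Hence
$$\sum_R\alpha_R|E_R|\le\sum_k\mu_k(Z_k\setminus N_k(S_k))\le\varepsilon\eta\sum_kg_k\le3\varepsilon\Lambda.\tag{8}$$

Next we prove that every layer satisfies
$$\rho_S(J_R)\ge(1-3\varepsilon)R-|E_R|.\tag{9}$$
We may assume that $\rho_S(J_R)<R$. Choose sets $A_k$ attaining the minimum in (2) for $X=J_R$, and write
$$\rho_S(J_R)=|C|+D,\qquad C=J_R\cap\bigcup_kN_k(A_k),\qquad D=\sum_kk\,|S_k\setminus A_k|.$$
Since $D<R$, we have $A_k=S_k$ for every $k\ge2R$.

We turn this cut into a slightly larger cut for the fractional matching $z^R$. For $k\ge2R$, let $B_k=L_k$. For a level $k<2R$ with gap $\gamma$, let $B_k$ be the union of those classes of $\mathcal P_{k,\max\{\gamma,\gamma_0\}}$ that meet $A_k$. Define
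$$C'=C\cup E_R\cup\bigcup_{k<2R}\big(N_k(B_k)\cap Y_{k,R}\big),\qquad D'=\sum_kk\,x_k(V_k\setminus B_k).$$

*The new cut has size at least $R$.* Suppose that, for some $k<2R$, a machine of $B_k$ has at least $R$ neighbors in $Y_{k,R}$. Then $|C'|\ge R$.

Otherwise, Claim 4 gives $N_k(B_k)\cap J_R\subseteq C'$ for all $k<2R$. The same inclusion holds for $k\ge2R$, since $N_k(B_k)\cap J_R=Z_k\cap J_R\subseteq C\cup E_R$. The variables $z^R_{ikj}$ with $i\in B_k$ therefore sum to at most $|C'|$, and the remaining ones sum to at most $D'$. In both cases,
$$R\le|C'|+D'.\tag{10}$$

*Few jobs are added.* Let $k<2R$ have gap $\gamma$. Every $i\in B_k$ shares a class of $\mathcal P_{k,\gamma}$ with some $i'\in A_k$, and $N_k(i')\cap Y_{k,R}\subseteq C$. By (7), machine $i$ has at most $\varepsilon^2R/(t\gamma^2)$ neighbors in $Y_{k,R}\setminus C$. By (1), the whole set $B_k$ has at most $\varepsilon^2R/\gamma^2$ such neighbors. At most $1/\varepsilon$ levels have gap $\gamma$, so
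$$|C'|\le|C|+|E_R|+\varepsilon R\sum_{\gamma\ge1}\gamma^{-2}\le|C|+|E_R|+2\varepsilon R.\tag{11}$$

*Little capacity is added.* Large levels contribute nothing to $D'$, because $x_{ik}=0$ for $i\notin L_k$. Let $k<2R$ have gap $\gamma$, and let $Q$ be a class of $\mathcal P_{k,\max\{\gamma,\gamma_0\}}$ that is disjoint from $A_k$. It contributes $k|S_k\cap Q|$ to $D$ and $k\,x_k(Q)$ to $D'$.

If $\gamma\le\gamma_0$, then $Q$ is a top class. Its count is less than $2^{\gamma_0}$, since otherwise $D\ge k2^{\gamma_0}\ge2R$. Thus $x_k(Q)$ is an integer, and $x_k(Q)\le|S_k\cap Q|$.

If $\gamma>\gamma_0$, then $x_k(Q)\le|S_k\cap Q|+1$. The level has at most $P(\gamma)$ such classes, and $k<4R\cdot2^{-\gamma}$. By (5),
$$D'\le D+\frac1\varepsilon\sum_{\gamma>\gamma_0}4R\cdot2^{-\gamma}P(\gamma)\le D+\varepsilon R.\tag{12}$$

Inequalities (10)–(12) give (9). Finally, (3), (8) and (9) give
$$W(S)\ge(1-3\varepsilon)\Lambda-3\varepsilon\Lambda=(1-6\varepsilon)\Lambda.\qquad∎$$

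*Proof of Theorem 6.* Combine Claims 7 and 8 with (4) and the loss from rounding the weights. The approximation ratio is at least $(1-6\varepsilon)(1-\varepsilon)^4\ge1-10\varepsilon$.

The number of guesses is at most
$$2^{O(\varepsilon^{-1}\log(n/\varepsilon))}\cdot2^{3|K|}\cdot(2^{\gamma_0}+1)^{P(\gamma_0)|K|}.$$
This is polynomial in $n$ for fixed $t$ and $\varepsilon$, since $|K|=O(\varepsilon^{-1}\log(2n))$. Each guess requires the partitions, a linear program, a flow and a weighted matching. These take time $|I|^{O(1)}$, up to a factor that depends only on $t$ and $\varepsilon$.

For unit weights there is a single layer $R$, and $J_R=U$. Every level $k$ used by $S^*$ satisfies $k\le\rho_{S^*}(U)<2R$, so we remove the large levels from $K$. Then $\mu_k=0$ and $E_R=\emptyset$, and we can take $g_k=1$ for all $k$.

The proof of Claim 8 now uses the counts only for levels of gap at most $\gamma_0$. There are at most $\gamma_0/\varepsilon$ such levels, and we guess counts and impose the count constraints only for them. This leaves at most $n\,(2^{\gamma_0}+1)^{P(\gamma_0)\gamma_0/\varepsilon}$ guesses. ∎

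## 5 A Dichotomy for Hereditary Classes

Let $\mathcal G$ be a class of bipartite graphs with designated job and machine sides. We call $\mathcal G$ *hereditary* if it is closed under isomorphism and induced subgraphs. Let $\mathcal I(\mathcal G,d)$ be the class of instances in which every threshold graph is a union of $d$ members of $\mathcal G$ on the vertex set $U\cup V$. This describes systems in which a job can qualify for a machine through any one of $d$ rules of a given kind.

**Theorem 9.** Let $\mathcal G$ be hereditary, and let $d\ge4$ be fixed. If the induced matchings in members of $\mathcal G$ have bounded size, then job-weighted PD-matching has a PTAS on $\mathcal I(\mathcal G,d)$. Otherwise, it has no PTAS on this class unless P = NP, even with unit weights.

*Proof.* Suppose that the induced matchings have at most $t_0$ edges. As in Observation 2(2), every instance in the class has $t(I)\le dt_0$, and Theorem 6 applies.

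Otherwise, $\mathcal G$ contains every bipartite graph of maximum degree at most one. By König's edge-coloring theorem, $\mathcal I(\mathcal G,d)$ then contains every instance in which $G_1$ has maximum degree at most four.

Rosner and Tamir [RT25, Theorem 9] prove APX-hardness for unit-weight instances with $b(j,i)\in\{0,b_j\}$ and $b_j\in\{1,2\}$, by a reduction from 3-bounded 3-dimensional matching. In their instances, each job has positive tolerance on at most three machines. Each machine is available to two element jobs and at most two dummy jobs. Hence these instances belong to $\mathcal I(\mathcal G,d)$. ∎

The same instances explain why the weights in Theorem 6 are attached to jobs.

**Observation 10.** With edge weights in $\{0,1\}$, PD-matching has no PTAS on monotonous instances unless P = NP.

*Proof.* In the instances above, give weight one to the pairs with positive tolerance and weight zero to the others. Then set $b(j,i)=b_j$ for all pairs. The new matrix is monotonous. Deleting the zero-weight edges of a solution gives a solution of the original instance with the same value, and every original solution remains feasible. ∎

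## 6 Hardness Proof for Monotonous Instances with Ten Tolerances

One might hope for an exact algorithm when both the diagonal number and the tolerances are bounded. We show that this is impossible unless P = NP. Let
$$\mathcal T=\{0,11,30,77\}\cup\{42,70,105,420,630,1050\}.$$
The second set consists of the numbers $210p$ and $210/p$ for $p\in\{2,3,5\}$.

**Theorem 11.** Deciding whether all jobs can be matched is NP-complete for monotonous instances with tolerances in $\mathcal T$.

*Proof.* Membership in NP is clear. For hardness, we give each job a size $s_j>0$ and each machine a capacity $c_i>0$, with $\sum_js_j=\sum_ic_i$, and set
$$b(j,i)=\max\{k\in\mathcal T:ks_j\le c_i\}.$$
This matrix is monotonous.

If machine $i$ holds $d$ jobs in a PD-matching, each of them has size at most $c_i/d$. When all jobs are matched, every machine must therefore be exactly full. Its jobs then have size $c_i/d$ and tolerance exactly $d$. Thus all jobs can be matched if and only if they can be distributed so that every machine is exactly filled by $d$ jobs of equal size, for some positive $d\in\mathcal T$.

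**A graph in the grid.** We reduce from SAT. Number the clauses $0,\dots,M-1$. Number the literals $1,\dots,2N$, so that literals $2a-1$ and $2a$ are complementary. Let $H$ be the subgraph of the grid $\mathbb Z^3$ induced by the following points:

- For each literal $\ell$, a *row* $(x,2\ell,0)$, where $0\le x\le2M-1$.
- For each variable $a$, a *joint* $(2M-1,4a-1,0)$. It connects the right ends of the variable's two rows.
- For each clause $c$, a *line* $(2c,y,5)$, where $2\le y\le4N$.
- For each literal $\ell$ of clause $c$, the points $(2c,2\ell,z)$, where $1\le z\le4$. They are the inner vertices of a five-edge path from the row to the line, called a *connector*.

A vertex $v=(x,y,z)$ is *even* or *odd* according to the parity of $x+y+z$. Let $\varphi(v)=5^x3^y2^z$. The *mass* of an edge $uv$ is $\max\{\varphi(u),\varphi(v)\}$, which is a multiple of both numbers.

Let $h_v\varphi(v)$ be the largest mass of an edge at $v$, so $h_v\in\{1,2,3,5\}$. Set $h'_v=h_v$ if $v$ is even and $h'_v=h_v-1$ if $v$ is odd. Call a set of edges *good* if it covers every odd vertex, and its total mass at every vertex $v$ is at most $h_v\varphi(v)$.

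**Claim 12.** The formula is satisfiable if and only if $H$ has a good set of edges.

*Proof.* Consider a good set. If it contains a heaviest edge at $v$, it contains no other edge at $v$. In particular, it contains at most one edge at a vertex of degree two.

A line has $2N$ odd vertices and $2N-1$ even vertices, and the even ones have degree two. So some odd vertex of the line is covered by the top edge of a connector. Selected and unselected edges alternate along this connector, and hence its bottom edge is selected.

At an even row vertex, the heaviest edge is the one to the right. This edge is therefore not selected at the foot of the connector. The next odd vertex must use its other edge, and the argument repeats until the edge from the row to the joint is selected. A joint has at most one selected edge. We can thus make every literal whose joint edge is selected true, and this satisfies all clauses.

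Conversely, take a satisfying assignment. For each clause, choose the connector of one true literal. Let every odd vertex select one edge as follows:

- On a true row, it selects the edge toward the joint. On a false row, it selects the edge to its left.
- On a chosen connector, including its top vertex, it selects the edge below. In the interior of any other connector, it selects the edge above.
- Elsewhere on a line, it selects the edge toward the chosen connector.

A vertex meets at most one selected edge, except that an even vertex $v$ of a true row may meet both its left edge and a connector edge. Their total mass is $3\varphi(v)$, and $h_v=5$. So the set is good. ∎

**The instance.** Each vertex $v$ contributes the following machines and jobs.

| | Machines | Jobs |
|---|---|---|
| Main | $h_v$, of capacity $\varphi(v)$ | $210h_v$, of size $\varphi(v)/210$ |
| Auxiliary | $7h'_v$, of capacity $\varphi(v)/7$ | $77h'_v$, of size $\varphi(v)/77$ |

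The total size equals the total capacity. There are $O(NM)$ jobs and machines, and all numbers have polynomially many bits.

The ratio of a capacity at $u$ to a size at $v$ is $\varphi(u)/\varphi(v)$ times one of $210$, $30$, $77$ and $11$. These four numbers have different pairs of exponents of $7$ and $11$. By unique factorization, the ratio lies in $\mathcal T$ exactly in the following two cases:

- the machine and the job are both main, and $uv$ is an edge of $H$;
- at least one of them is auxiliary, and $u=v$.

**Claim 13.** All jobs can be matched if and only if $H$ has a good set of edges.

*Proof.* Take a good set, and let $F_v$ be its total mass at $v$. This is a multiple of $\varphi(v)$, and $(h_v-h'_v)\varphi(v)\le F_v\le h_v\varphi(v)$.

For each selected edge $uv$, fill main machines of $u$ with main jobs of $v$, up to a total size equal to the mass of the edge. Do the same with $u$ and $v$ exchanged. At $v$, the unused main machines and the unused main jobs each total $h_v\varphi(v)-F_v\le h'_v\varphi(v)$. Fill these machines with auxiliary jobs of $v$, and put these jobs on auxiliary machines of $v$. The remaining auxiliary jobs exactly fill the remaining auxiliary machines.

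Conversely, suppose that all jobs are matched. For an edge $uv$, let $f(u,v)$ be the total size of the main jobs of $v$ on the main machines of $u$. It is a multiple of $\varphi(u)$. Let $\sigma_v\in[0,h'_v\varphi(v)]$ be the total size of the auxiliary jobs of $v$ on auxiliary machines. Since every machine is full and every job is assigned,
$$\sum_uf(v,u)=\sum_uf(u,v)=(h_v-h'_v)\varphi(v)+\sigma_v.\tag{13}$$
Hence $f(u,v)-f(v,u)$ is a circulation on $H$.

Consider a connector with bottom vertex $v_0$. The circulation is constant along it. On the bottom edge its absolute value is at most $5\varphi(v_0)$, by (13) at $v_0$. On the top edge it is a multiple of $16\varphi(v_0)$. So it vanishes on every connector. The other edges of $H$ form a forest, and so it vanishes everywhere.

Thus $f(u,v)=f(v,u)$, and this number is a multiple of the mass of $uv$. By (13), the edges with $f(u,v)>0$ form a good set. ∎

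Claims 12 and 13 complete the reduction. ∎

## 7 Conclusions and Open Problems

PD-matching with job weights has an approximation scheme whenever its threshold graphs exclude a fixed induced matching. This settles the approximability of monotonous instances, and it shows that neither of their two orders is needed. Exact optimization remains hard with both orders and a fixed set of tolerances.

Several questions remain. With job weights, the exponent of our running time grows rapidly with $t$ and $1/\varepsilon$, and we do not know whether this is necessary. For monotonous instances, three tolerance values are tractable [RT25] and ten are not, so the exact boundary is open. It would also be interesting to find conditions on edge weights under which the scheme survives. Finally, the best possible approximation ratio for unrestricted instances with unit weights is unknown.
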